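# An Incremental Arc-Consistency Algorithm for the Minimum Weight All Different Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** During a tree search, an optimization constraint is filtered many times on instances that differ very little. For the minimum weight all different constraint with $n$ variables, $m$ values and total domain size $d$, Sellmann achieved arc-consistency in time $O(n(d+m\log m))$ and asked whether incremental filtering can be faster. We show that it can. After a start-up cost of $O(n(d\log n+m\log m))$, we restore arc-consistency in expected amortized time $O(d+m\log m+n^2\log^2 n)$ whenever the domain and costs of one variable, or the occurrences and costs of one value, are replaced. Costs are arbitrary reals, domains may grow as well as shrink, and the answers are always exact. For full domains and $m=O(n)$, the best earlier bound known to us is about $n^{2.993}$ per update. For $m=O(n)$, our bound is within a factor $O(\log^2 n)$ of optimal among algorithms that report domain changes individually.

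**Keywords:** optimization constraint, cost based filtering, incremental propagation, MinWeightAllDiff, dynamic shortest paths

## 1 Introduction

Cost based filtering removes values that cannot occur in an improving solution. A basic example combines an all different constraint with a bound on a linear objective. This constraint goes back to Caseau and Laburthe [5], and Focacci, Lodi and Milano filtered it by reduced costs [7]. Sellmann [13] obtained arc-consistency in time $O(n(d+m\log m))$ from one optimal matching and $n$ shortest path computations. Régin [10] treated the more general cardinality constraint with costs in a similar way. The paper [13] ends by asking whether this filtering can be accelerated when it is run incrementally.

After a change at one variable or value, a single shortest path computation repairs the matching (see [1, 8]). The difficulty lies in the $n$ further computations. Schmied and Régin [12] avoid many of them in practice, without improving the worst case. One can also recompute all distances with the truly subcubic algorithms that began with Alman and Vassilevska Williams [2]. For real costs this takes time about $n^{2.993}$ [3]. For polynomially bounded integer costs and a fixed bound, one can run the decremental flow algorithm of [4] once for each variable-value pair. This costs $d^{2+o(1)}$ for one branch and does not cover backtracking.

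The closest work is that of Demetrescu and Italiano [6] and Thorup [14]. They maintain all distances of a network in amortized time $n^2\log^{O(1)}n$ per change at a node. However, our network depends on the optimal matching. One branching decision can reverse an alternating path through $\Theta(n)$ nodes, and their bounds then become cubic.

In this paper, we maintain arc-consistency in expected amortized time
$$O(d+m\log m+n^2\log^2n)$$
per change at one variable or value, however much the matching changes. The first call is not accelerated. But for $m=O(n)$, a whole branch of $n$ assignments takes expected time $O(n^3\log^2 n)$. On full domains, this is the bound of [13] for a single call, up to the logarithmic factors.

The main new ingredient is a structural theorem. Observe the shortest path between two nodes during $k$ updates, and disregard the times at which its cost is largest. Over all pairs of nodes together, the remaining paths have only $O(kn)$ different first and last non-matching edges. Our algorithm learns these edges as it runs, on all time scales at once.

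From [6] we take the ideas of building paths from both ends and of retaining formerly shortest paths, and from [14] the use of time windows of doubling length. The proof of the structural theorem encodes costs as exponents in a determinant, as in [9]. It also uses the low rank of changes to an inverse matrix, as dynamic algebraic algorithms do [11]. These matrices occur only in the analysis.

Section 2 defines the updates and reduces filtering to a distance problem. Section 3 contains the structural theorem and the algorithm, and Section 4 lists open questions.

## 2 The Minimum Weight All Different Constraint under Updates

Let $X_1,\dots,X_n$, $n\ge2$, be variables with domains $D_i\subseteq\{\alpha_1,\dots,\alpha_m\}$, where $m\ge n$. Assigning $\alpha_j\in D_i$ to $X_i$ costs $c_{ij}\in\mathbb R$. Let $d\ge n$ bound $\sum_i|D_i|$ at all times. Reals are only added, subtracted and compared, at unit cost.

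**Definition 1.** *The constraint $\mathrm{MinWeightAllDiff}(X_1,\dots,X_n,c,\beta)$ requires pairwise different values of total cost less than $\beta$. For $\alpha_j\in D_i$, the* support cost *$s_{ij}$ is the least cost of an assignment of pairwise different values with $X_i=\alpha_j$, or $\infty$ if there is none.*

Arc-consistency means keeping exactly the values with $s_{ij}<\beta$. We maintain all support costs, so $\beta$ may change freely.

**Definition 2.** *An* update *replaces either the domain and costs of one variable, or the set of domains that contain one value together with the costs of that value.*

We will use a constant number of symbolic quantities that are very large or very small. Formally, numbers are then tuples that are added componentwise and compared lexicographically. On a finite sequence of instances only finitely many comparisons matter. In proofs, we may therefore substitute suitable reals for the symbols.

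First, we give each variable a private artificial value of very large cost. A matching that covers all variables then always exists. An original support cost is infinite iff the new one involves the large symbol.

We begin with the standard repair of the matching.

**Lemma 1.** *A minimum cost matching that covers all variables can be maintained deterministically in time $O(d+m\log m)$ per update, after $O(n(d+m\log m))$ initial time. Each update exchanges at most one member of the set of matched values.*

*Proof.* Use the flow network with unit capacity arcs from variables to their values and from values to a sink $\tau$. Each variable supplies one unit. The successive shortest path algorithm [1] gives an optimal flow, and potentials under which all residual arcs have non-negative reduced cost.

To update $X_i$, cancel the flow on the arc leaving it and install the new arcs. Now $X_i$ has only outgoing residual arcs. To update $\alpha_j$, cancel the flow on the arc entering it, if any, saturate $(\alpha_j,\tau)$, and install the new arcs. Now $\alpha_j$ has only incoming residual arcs.

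In both cases, a new potential for the updated node makes all reduced costs non-negative. There is one unit of excess and one of deficit, so one shortest augmenting path restores an optimal flow and its potentials. This path visits $\tau$ at most once. If the updated node is a previously unmatched value, the path starts at $\tau$. Hence at most one value becomes newly matched. □

Let $W$ be the set of the $n$ matched values. We form a bipartite graph $G$ with $N:=n+1$ *rows* $X_0,\dots,X_n$ and $N$ *columns* $W\cup\{\alpha_0\}$. It has the following edges:

- the original edges between the variables and $W$;
- an edge of cost $0$ from $X_0$ to every column;
- for $i\ge1$, an edge $\{X_i,\alpha_0\}$ of cost $\min\{c_{ij}\mid\alpha_j\in D_i\setminus W\}$, if this set is non-empty.

Clearly $G$ has a perfect matching. Let $\mu(i,j)$ be the least cost of a perfect matching in $G-X_i-\alpha_j$, or $\infty$ if there is none.

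**Lemma 2.** *Let $\alpha_j\in D_i$. Then $s_{ij}=c_{ij}+\mu(i,j)$ if $\alpha_j\in W$, and $s_{ij}=c_{ij}+\mu(i,0)$ otherwise.*

*Proof.* Take a matching that attains the respective value of $\mu$. Drop the edge of $X_0$, replace a remaining edge at $\alpha_0$ by the edge that defines its cost, and add $\{X_i,\alpha_j\}$. This proves "$\le$".

Conversely, let $M$ be the matching of Lemma 1, and let $M'$ attain $s_{ij}$. Every component of $M\oplus M'$ is a cycle or a path between two values. Switching one component in $M$ cannot lower the cost. So we may assume that there is no component other than the one containing $\{X_i,\alpha_j\}$. Then $M'$ uses at most one value outside $W$.

If it uses none, match $X_0$ with $\alpha_0$. Otherwise, replace that value by $\alpha_0$ and match $X_0$ with the released member of $W$. No edge has become more expensive. Deleting $X_i$ and its partner proves "$\ge$". □

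Call a row or column a *line*. When a value enters $W$, it takes over the column of the value that leaves. An update then changes at most three lines of $G$: the updated line, the exchanged column, and $\alpha_0$. They can be computed in time $O(d)$.

From now on, $i,a$ denote rows and $j,b$ denote columns. We identify an edge with its *position* $(i,j)$ and write $c(i,j)$ for its cost. Let $M$ be an optimal perfect matching of $G$, and let $M(\cdot)$ denote partners. Edges outside $M$ are *free*. As in [13], the network $G^M$ directs matching edges from rows to columns with negated cost, and free edges from columns to rows with their own cost. The next lemma is the exchange argument of [13].[^1]

[^1]: For $m>n$, the cycles considered in [13] have to be supplemented by alternating paths that end in unmatched values. Lemma 2 accounts for these.

**Lemma 3.**

a) *$G^M$ has no negative cycle. If $M$ is the only optimal perfect matching, all cycles have positive cost.*

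b) *$\mu(i,j)=\mathrm{cost}(M)+\mathrm{dist}(i,j)$, where $\mathrm{dist}$ is the distance in $G^M$.*

c) *If $G-i-j$ has a unique optimal perfect matching, then the shortest path from $i$ to $j$ is unique.*

*Proof.* Switching $M$ along a cycle adds the cost of the cycle, which gives (a). Switching along a path from $i$ to $j$ gives a perfect matching of $G-i-j$ and adds the cost of the path. Different paths give different matchings. Conversely, every perfect matching of $G-i-j$ differs from $M$ by one such path and some cycles. This gives (b) and (c). □

It remains to compute all row-to-column distances for an online sequence $G_1,G_2,\dots$ of such graphs. Each has a perfect matching and differs from its predecessor in at most three lines. We write $M_t$, $c_t$ and $\mathrm{dist}_t$ for the data of *step* $t$.

## 3 An Incremental Arc-Consistency Algorithm

We call a sequence *generic* if every $G_t$ has a unique optimal perfect matching and every $G_t-i-j$ has at most one. Genericity is needed only for the running time, and we will obtain it by a random perturbation.

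A pair $(i,M(i))$ is *trivial*, and its distance is $-c(i,M(i))$. For any other pair $(i,j)$, a path has the form
$$i\to M(i)\to a\to\cdots\to b\to M(j)\to j .$$
We call $(a,M(i))$ its *first free edge* and $(M(j),b)$ its *last free edge*. The two may coincide.

### Volatile edges

**Definition 3.** *In a generic sequence $G_1,\dots,G_k$, an edge is* volatile *if there are steps $s,t$ and a pair $(i,j)$ such that $\mathrm{dist}_s(i,j)<\mathrm{dist}_t(i,j)$ and the edge is the first or last free edge of the shortest path from $i$ to $j$ in step $s$.*

Here $t$ may be earlier or later than $s$, and $\mathrm{dist}_t(i,j)$ may be infinite.

**Theorem 1.** *A generic sequence of $k$ graphs, in which consecutive graphs differ in at most three lines, has at most $16kN$ volatile edges.*

*Proof.* Let $U$ consist of all positions that belong to some $M_t$ or lie in a line that changes within the sequence. Then $|U|\le4kN$. An edge $e\notin U$ is present and free in every step, and its cost $c(e)$ is constant. We show that at most $6kN$ edges outside $U$ are volatile as first free edges. Exchanging rows and columns gives the same bound for last free edges, and the theorem follows.

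For $\varepsilon>0$, let $A_t$ be the $N\times N$ matrix with entry $\varepsilon^{c_t(i,j)}$ at each edge of $G_t$ and $0$ elsewhere. Let $B_t$ arise from $A_t$ by setting the entries outside $U$ to $0$. Let $\mathrm{dist}^U_t$ be the distance in step $t$ using only edges in $U$.

Since $M_t\subseteq U$ is the unique optimum, both determinants are $\pm(1+o(1))\varepsilon^{\mathrm{cost}(M_t)}$ as $\varepsilon\to0$. For small $\varepsilon$, let $\hat A_t$ and $\hat B_t$ be the transposed inverses. With $\varepsilon^\infty:=0$, Cramer's rule, Lemma 3(b) and genericity give
$$
\begin{aligned}
|\hat A_t(a,j)|&=(1+o(1))\,\varepsilon^{\mathrm{dist}_t(a,j)},\\
|\hat B_t(i,b)|&=O\big(\varepsilon^{\mathrm{dist}^U_t(i,b)}\big),\\
|\hat B_t(i,M_t(i))|&=(1+o(1))\,\varepsilon^{-c_t(i,M_t(i))}.
\end{aligned}\tag{1}
$$

The matrices $A_{t+1}-A_t$ and $B_{t+1}-B_t$ have rank at most $3$. By the identity $P^{-1}-Q^{-1}=P^{-1}(Q-P)Q^{-1}$, so do $\hat A_{t+1}-\hat A_t$ and $\hat B_{t+1}-\hat B_t$. Hence, for fixed $\varepsilon$, there are subspaces $\mathcal X,\mathcal Y\subseteq\mathbb R^N$ of dimension at most $3k$ with the following property. For all $s,t$, the columns of $\hat A_s-\hat A_t$ lie in $\mathcal X$, and the rows of $\hat B_s-\hat B_t$ lie in $\mathcal Y$.

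For each step $t$ and pair $(i,j)$, define a matrix $F_t^{ij}$ by
$$F_t^{ij}(a,b):=\hat A_t(a,j)\,\hat B_t(i,b).$$
Then
$$F_s^{ij}-F_t^{ij}=(\hat A_s-\hat A_t)(\cdot,j)\otimes\hat B_s(i,\cdot)+\hat A_t(\cdot,j)\otimes(\hat B_s-\hat B_t)(i,\cdot).$$
So all these differences lie in the single space $\mathcal X\otimes\mathbb R^N+\mathbb R^N\otimes\mathcal Y$, of dimension at most $6kN$.

Now let $e_1,\dots,e_r\notin U$ be distinct edges that are volatile as first free edges. Let $s_p,t_p,i_p,j_p$ witness this for $e_p$. Define an $r\times r$ matrix $T$ by
$$T(p,q):=\varepsilon^{\,c(e_q)-\mathrm{dist}_{s_p}(i_p,j_p)}\;\big(F_{s_p}^{i_pj_p}-F_{t_p}^{i_pj_p}\big)(e_q).$$
It arises from $r$ members of that space by selecting coordinates and scaling rows and columns. Therefore $\operatorname{rank}T\le6kN$.

We determine $T$ as $\varepsilon\to0$. Fix $p$, drop this index from the witnesses, and let $e_q=(a,b)$. By (1), the term of $T(p,q)$ that belongs to step $u\in\{s,t\}$ is $O(\varepsilon^{x_u})$, where
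$$x_u=\mathrm{dist}^U_u(i,b)+c(a,b)+\mathrm{dist}_u(a,j)-\mathrm{dist}_s(i,j).$$
If finite, the first three summands are the cost of a walk from $i$ to $j$ in step $u$ whose first edge outside $U$ is $e_q$. Thus $x_t\ge\mathrm{dist}_t(i,j)-\mathrm{dist}_s(i,j)>0$, and $x_s\ge0$.

If $x_s=0$, then by Lemma 3(a) and (c) the walk is the unique shortest path of step $s$. That path begins with a matching edge followed by $e_p$, so $q=p$. Conversely, if $q=p$, then $b=M_s(i)$, and the first and third equations of (1) show that the term of step $s$ tends to $1$ in absolute value.

Hence the off-diagonal entries of $T$ tend to $0$, and the diagonal entries tend to $1$ in absolute value. For small $\varepsilon$ the matrix $T$ is non-singular, and so $r\le6kN$. □

### The data structure

A shortest path can be obtained by extending a prefix or a suffix. Preparing all extensions of one distance takes up to $N$ operations, which is too much for distances that change often. We therefore arrange the edges in levels. Edges that repeatedly begin or end changed paths move to low levels, which contain few edges. A prefix is prepared only for extension by edges whose level is at most that of its first free edge. Suffixes are treated symmetrically.

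Time is divided into *epochs*. At the first step of an epoch, let $L\ge0$ be minimal such that the current graph has at most $2^LN$ edges. The epoch lasts $2^L$ steps, unless the input ends earlier. Note that
$$2^L\le2N\qquad\text{and}\qquad 2^LN=O(d).$$
For $0\le\ell\le L$, we cut the epoch into consecutive *$\ell$-windows* of $2^\ell$ steps. We keep the following data.

**Levels.** There are sets of positions $H_0\subseteq\dots\subseteq H_L$. The set $H_L$ consists of the positions that have been an edge so far in the epoch. We put $\mathrm{level}(e):=\min\{\ell\mid e\in H_\ell\}$. Every position has one counter per level.

**Tables.** Each level has two $N\times N$ tables $\mathrm{Pre}_\ell$ and $\mathrm{Suf}_\ell$. A cell $(i,j)$ is empty or holds a present or former distance from $i$ to $j$.

**Heaps.** Let $c^*(e)$ be the current cost of $e$ if $e$ is currently a free edge, and $\infty$ otherwise. There is one heap for each ordered pair of rows and one for each ordered pair of columns. For every level $\ell$ and every $(a,b)\in H_\ell$, they contain these *items*:

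- for each filled cell $\mathrm{Pre}_\ell(i,b)$, an item with key $\mathrm{Pre}_\ell(i,b)+c^*(a,b)$ in the heap of the rows $(i,a)$;
- for each filled cell $\mathrm{Suf}_\ell(a,j)$, an item with key $c^*(a,b)+\mathrm{Suf}_\ell(a,j)$ in the heap of the columns $(b,j)$.

Whenever a cell, a set $H_\ell$ or $c^*$ changes, we adjust the items at once. For this purpose, the sets $H_\ell$ are listed by rows and by columns, and items are linked to their cells and positions. A cell has at most $N$ items, and a position has at most $2N$ items per level. A heap operation takes time $O(\log N)$.

### Processing a step

A step consists of four parts.

**1. Resetting.** If an epoch begins, we discard the levels, counters, tables and heaps. For every $\ell$ at which an $\ell$-window begins, we empty $\mathrm{Pre}_\ell$ and $\mathrm{Suf}_\ell$, set the counters of level $\ell$ to zero, and empty $H_{\ell-1}$ if $\ell\ge1$. All shorter windows begin at the same time, so the sets stay nested. We add to $H_L$ the edges that it does not yet contain.

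**2. Repairing the matching.** We unmatch the at most three matching edges in changed lines and lower the dual values of these lines until the dual solution is feasible. At most three iterations of the Hungarian method then give an optimal $M$ in time $O(N^2)$. In the very first step we compute $M$ from scratch. Afterwards we update $c^*$, which changes at no more than $5N$ positions between consecutive steps.

**3. Choosing potentials.** The dual values give potentials $\pi$ such that the reduced cost of an arc $(u,v)$ of $G^M$, namely its cost plus $\pi(u)-\pi(v)$, is zero on matching arcs and non-negative on free arcs.

If the arcs of reduced cost zero contain a cycle, we compute all distances by $N$ runs of Dijkstra's algorithm and end the step. This never happens in a generic sequence.

Otherwise, we contract the matching edges and number the resulting nodes topologically with respect to these arcs. From both potentials of each matching edge we subtract its number times a very small symbol. Now matching arcs have reduced cost zero, and *all free arcs have positive reduced cost*. For a number $x$ associated with a pair $(i,j)$, we call $x+\pi(i)-\pi(j)$ its *reduced value*.

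**4. Settling the pairs.** At first, exactly the trivial pairs are *settled*. An unsettled pair $(i,j)$ has the following *candidates*:

- the *direct* candidate $-c(i,M(i))+c^*(M(j),M(i))-c(M(j),j)$;
- each key in the heap of the rows $(i,M(j))$, minus $c(M(j),j)$;
- each key in the heap of the columns $(M(i),j)$, minus $c(i,M(i))$.

A priority queue holds the least candidate of every unsettled pair, ordered by reduced value. Within a pair, the direct candidate wins ties. Each heap serves one pair in the current step, so a heap operation causes at most one queue operation.

While there is a finite candidate, we take the first one in the queue, say $x$ for $(i,j)$. We call it *confirmed* if it is direct, or if it comes from a cell whose pair is settled with exactly the distance held in that cell.

*If $x$ is not confirmed,* we empty the cell from which it comes.

*If $x$ is confirmed,* we settle $(i,j)$ with distance $x$ and record a first free edge $f$ and a last free edge $g$:

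- for the direct candidate, $f=g=(M(j),M(i))$;
- for a cell $\mathrm{Pre}_\ell(i,b)$, we copy $f$ from the pair $(i,b)$ and put $g=(M(j),b)$;
- for a cell $\mathrm{Suf}_\ell(a,j)$, we put $f=(a,M(i))$ and copy $g$ from the pair $(a,j)$.

The pair from which we copy is non-trivial, since otherwise $x$ would tie with the direct candidate.

Next we store the result. Let $\ell:=\mathrm{level}(f)$. Unless $\mathrm{Pre}_\ell(i,j)$ already holds $x$, we *write* $x$ into this cell. The *charge* of the write is the number of items it creates, that is, the number of positions of $H_\ell$ in column $j$. We add the charge to the counter of $f$ at level $\ell$. If $\ell\ge1$ and this counter has reached $8N$, we *promote* $f$ by inserting it into $H_{\ell-1}$. We then do the same with $g$, $\mathrm{Suf}$ and row $i$ in place of $f$, $\mathrm{Pre}$ and column $j$.

Pairs that are still unsettled at the end receive distance $\infty$.

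### Correctness and running time

**Lemma 4.** *For every sequence, generic or not, the following holds.*

a) *Each step computes all distances correctly. The edges recorded for a pair are the first and last free edges of one of its shortest paths.*

b) *Part 4 empties a cell only if its content is smaller than the current distance of its pair.*

*Proof.* We need only consider Part 4, where all cycles are positive and hence all shortest walks are paths. We use induction over its iterations. Assuming that the settled pairs satisfy (a), we first show:

$(*)$ The least reduced candidate $\kappa$ is at most the reduced distance of every unsettled pair.

Let $(i,j)$ be an unsettled pair of least reduced distance, which we may assume to be finite. It suffices to find a candidate equal to $\mathrm{dist}(i,j)$. If some shortest path has only one free edge, the direct candidate will do.

Otherwise, consider the first and last free edges of all shortest paths from $i$ to $j$, and choose one of least current level $\lambda$. By symmetry, assume it is a last free edge $g=(M(j),b)$. The pair $(i,b)$ is non-trivial and has smaller reduced distance, so it is settled. Let $f$ be its recorded first free edge.

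Extending the recorded path by $g$ and $(M(j),j)$ gives a shortest path from $i$ to $j$. Thus $\mathrm{level}(f)\ge\lambda$. Levels do not increase during Part 4, so $\mathrm{dist}(i,b)$ was stored in $\mathrm{Pre}_\ell(i,b)$ for some $\ell\ge\lambda$. It is still there, because a pair is settled only once per step and candidates from this cell are confirmed. As $g\in H_\lambda\subseteq H_\ell$, the required item exists. This proves $(*)$.

Now let $x$ be the chosen candidate, and let $(i,j)$ be its pair. If $x$ is confirmed, it is the cost of a walk from $i$ to $j$ with the recorded first and last free edges. By $(*)$, this walk is shortest.

If $x$ is not confirmed, suppose by symmetry that it comes from a cell $\mathrm{Pre}_\ell(i,b)$ with content $z$. The reduced value of $z$ is below $\kappa$, because free arcs have positive reduced cost. If $(i,b)$ is unsettled, $(*)$ gives $z<\mathrm{dist}(i,b)$. If it is settled, then $z\ne\mathrm{dist}(i,b)$. Moreover, $z>\mathrm{dist}(i,b)$ would imply $\mathrm{dist}(i,j)<x$, contrary to $(*)$. This proves (b).

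Every iteration settles a pair or empties a cell, and cells are filled only when a pair is settled. So the loop ends. At that point, $(*)$ shows that the unsettled pairs have infinite distance. □

**Lemma 5.** *In a generic epoch, the following holds for all $0\le\ell\le L$.*

a) *At all times, $|H_\ell|\le144\cdot2^\ell N$.*

b) *The charges at level $\ell$ within one $\ell$-window sum to at most $576\cdot2^\ell N^2$.*

*Proof.* We use downward induction on $\ell$. The set $H_L$ starts with at most $2^LN$ positions and gains at most $3N$ per step, so (a) holds for $L$.

Assume (a) for $\ell$. Fix an $\ell$-window and put $k:=2^\ell$. Within the window, $H_\ell$ only grows. Let $h\le144kN$ be its final size. Any collection of writes with at most one write per cell of level $\ell$ has total charge at most $2Nh$. For $\ell=0$ the window is a single step, and this already proves (b).

Let $\ell\ge1$. Call a write to a cell $(i,j)$ of level $\ell$ *high* if it writes the maximum of $\mathrm{dist}_t(i,j)$ over the window, and *low* otherwise.

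A low write is charged to an edge that is volatile in the window. An edge receives less than $9N$ in charges at level $\ell$. Indeed, each charge is at most $N$, and once the counter reaches $8N$, the edge stays in $H_{\ell-1}$ until the window ends. By Theorem 1, the low writes have total charge at most $16kN\cdot9N=144kN^2$.

After a high write, Lemma 4(b) shows that the cell keeps its content until the next write to it or the end of the window. That next write stores a different number, so it is low. Its charge is at least that of the high write, since $H_\ell$ only grows. Hence the low writes pay for all high writes except at most one per cell. The total charge is therefore at most
$$2\cdot144kN^2+2Nh\le576kN^2,$$
which is (b).

Finally, $H_{\ell-1}$ is empty when the window begins, and every promotion into it requires charges of at least $8N$. So $|H_{\ell-1}|\le72kN=144\cdot2^{\ell-1}N$. This is (a) for $\ell-1$. □

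We can now state the main result.

**Theorem 2.** *Consider a minimum weight all different constraint with real costs on $n$ variables and $m\ge n$ values. Suppose it undergoes $K$ updates in the sense of Definition 2, and that its total domain size never exceeds $d\ge n$. There is a randomized online algorithm that computes all support costs, and hence the arc-consistent domains for any current bound $\beta$, initially and after every update. Its answers are always correct, and its expected total time is*
$$O\Big(n(d\log n+m\log m)+K\,(d+m\log m+n^2\log^2n)\Big).$$
*The updates may depend on the previous answers.*

*Proof.* We maintain $G$ by Lemma 1 and read off the support costs by Lemmas 2 and 3(b). This takes time $O(n(d+m\log m))$ initially and $O(d+m\log m)$ per update. The initial bound also covers the first matching of $G$.

*Breaking ties.* At the start, we draw for each of the $N^2$ positions an independent uniform integer from $\{1,\dots,N^6\}$. We append it to the cost at that position as a less significant component, and run the algorithm of this section on the perturbed graphs. Dropping that component from the results gives the true values $\mu(i,j)$. By Lemma 4, the answers are correct for every random choice. They therefore reveal nothing about this choice. Since Lemma 1 is deterministic, the unperturbed graphs and the epochs are independent of it as well.

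The isolation lemma [9] states the following. If the $r$ elements of a set receive independent uniform weights from $\{1,\dots,R\}$, then a fixed non-empty family of subsets has a unique lightest member with probability at least $1-r/R$. We apply it to the families of unperturbed optimal matchings of $G_t$ and of all $G_t-i-j$. An epoch has at most $2N$ steps, so it fails to be generic with probability at most
$$2N(N^2+1)\cdot N^2/N^6=O(1/N).$$

*Generic epochs.* We count heap operations, which also covers the remaining work. Deleting an item is paid for by its creation, and emptying a cell in Part 4 by the write that filled it.

In each step, updating $c^*$ takes $O((L+1)N^2)$ operations. Building the queue and settling the pairs take $O(N^2)$ operations, apart from the creation of items.

In an $\ell$-window, resetting level $\ell$ takes $O(N^2)$ operations. By Lemma 5(b), writes create $O(2^\ell N^2)$ items at this level. By Lemma 5(a), the insertions into $H_\ell$, at $O(N)$ operations each, also take $O(2^\ell N^2)$ operations.

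An epoch of $K'$ steps thus needs
$$O\Big(K'(L+1)N^2+\sum_{\ell=0}^L\lceil K'/2^\ell\rceil\,2^\ell N^2\Big)=O\big(K'(L+1)N^2+2^LN^2\big)$$
operations, each taking time $O(\log N)$. In a complete epoch $K'=2^L$, so the first term dominates. In the last epoch the second term is $O(nd)$. The initial step, which belongs to no update, contributes $(L+1)N^2\le2^LN^2=O(nd)$ to the first term. Altogether, generic epochs take time $O(nd\log n+Kn^2\log^2n)$.

*Other epochs.* A step has at most $2N^2$ writes. Each creates $O(N)$ items, including those of a resulting promotion. The runs of Dijkstra's algorithm in Part 3 take time $O(N^3)$. So any epoch takes amortized time $O(N^3\log N)$ per step. Multiplied by the probability $O(1/N)$, this adds $O(N^2\log N)$ expected time per step, which is within the claimed bound. □

In a tree search, the values removed by our own filtering need not be passed back as updates. As long as costs are fixed, domains shrink and $\beta$ does not increase, these values occur in no solution and so support no other value. A decision on one variable is then one update, and undoing it is another. Removals made by other constraints count as one update per affected variable. In particular, we obtain:

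**Corollary 1.** *Let $m=O(n)$, let the costs be fixed, and let $\beta$ be non-increasing. Consider a depth-first search with $T$ nodes in which, apart from the filtering of this constraint, each node differs from its parent by shrinking one domain. Arc-consistency can be achieved at all nodes in expected total time $O(n^3\log n+Tn^2\log^2n)$.*

The quadratic term per update cannot be avoided if changes are reported individually. Take $n=2r+1$, all costs zero, and $\beta=1$. Let $A$, $B$ and $\{\gamma\}$ be disjoint sets of values with $|A|=r+1$ and $|B|=r$. Give $r$ variables the domain $A$ and $r$ variables the domain $A\cup B$. Let the domain of the last variable alternate between $A$ and $\{\gamma\}$. In the first state, no variable of the second group can take a value in $A$. In the second state, each of them can take every such value. So every update changes the status of $r(r+1)=\Omega(n^2)$ variable-value pairs.

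## 4 Conclusions

We have answered the question on incremental filtering from [13] in the affirmative, for changes at one variable or one value at a time. After the start-up cost, arc-consistency is restored in expected amortized time $O(d+m\log m+n^2\log^2n)$, for real costs and with backtracking. For $m=O(n)$, this is within a factor $O(\log^2n)$ of the number of domain changes that an update can cause.

Three questions remain open:

1. Randomness serves only to break ties. Can it be removed?
2. Can a comparable bound be guaranteed for every single update?
3. For $d=O(n)$, our bound is no better than recomputation. Is there an exact algorithm with subquadratic update time for such sparse instances?
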